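# Exact Minimax Rates for Convex Functions That Are Smooth Only on the Initial Ball around the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**—A convex function is minimized under the assumption that its gradient is Lipschitz continuous only on the Euclidean ball that is centered at the solution and has the starting point on its boundary. The interpolation inequality underlying exact worst-case analysis is shown to fail in this class by an arbitrarily large factor, already at the first gradient step. A necessary and sufficient geometric condition is found under which all smooth convex functions on a convex set extend from a given subset to the whole space with the same constant. For concentric balls in dimension at least two, the critical ratio of the radii is $\sqrt2$. Nevertheless, the optimized gradient method and its strongly convex counterpart are proved to stay in the initial ball and to retain their global guarantees without any loss. Together with known lower bounds, this gives the exact minimax error of deterministic first-order methods in high dimension, measured by the function value in the convex case and by the distance to the solution in the strongly convex case.

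**Keywords:** local smoothness, fast gradient method, optimized gradient method, exact minimax rate, smooth convex interpolation, extension of convex functions, dual problem.

## 1. INTRODUCTION

We determine how far the convergence rate estimate in Theorem 1 of Anikin, Gasnikov, Dvurechensky, Tyurin, and Chernov [1] can be improved without strengthening its hypothesis. That theorem requires the gradient to be $L$-Lipschitz only on the ball of radius $R=\|x^0-x_*\|$ around the solution $x_*$. It states that the fast gradient method [2] never leaves this ball and has error at most $2LR^2/(N+1)^2$ after $N$ steps. Locality matters for dual problems, whose gradients need not have a global Lipschitz constant [1, Remark 6].

For functions that are smooth on the whole space, the best possible estimates are known. The optimized gradient method (OGM) [3, 4] attains the lower bound of [5], and the information-theoretic exact method (ITEM) [6] attains that of [7]; see [8, 9] for recent developments. These analyses rest on an interpolation inequality [10], which Drori [11] showed can fail for a function that is smooth only on a half-plane. Hence they do not apply in the setting of [1]. Accelerated methods for locally Lipschitz gradients, without exact constants, are studied in [12]. Under a mere quadratic upper bound at the solution set, acceleration is impossible [13].

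In Section 2, we find exactly when a locally smooth function can always be replaced by a globally smooth one. We also construct an example showing that, under the hypothesis of [1], no such replacement is available even if $L$ is multiplied by an arbitrary constant. In Section 3, we prove that a weaker inequality does hold along the trajectory of the OGM and yields its exact rate. It follows that the constant in [1] can be halved and, asymptotically, no more than halved. Section 4 treats strongly convex functions and applies the result to problems with affine constraints. The two lower bounds are quoted from [5, 7]; the upper bounds and the examples are proved in full.

## 2. THE INTERPOLATION INEQUALITY ON A CONVEX SET

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_R(c)$ is the closed ball of radius $R$ centered at $c$. Let $\Omega\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, and let $0\le\mu<L$. Denote by $\mathcal F_{\mu,L}(\Omega)$ the class of functions continuously differentiable on $\Omega$ such that

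$$\frac\mu2\|u-x\|^2\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle\le\frac L2\|u-x\|^2,\qquad x,u\in\Omega. \tag{1}$$

We study the problem $f(x)\to\min$ under the assumption

$$f\in\mathcal F_{\mu,L}(B_R(x_*)),\qquad \nabla f(x_*)=0,\qquad R=\|x^0-x_*\|>0, \tag{2}$$

and write $f_*=f(x_*)$. The hypothesis of [1, Theorem 1] implies (2) with $\mu=0$. Nothing is assumed outside the ball, where $f$ need not even be defined.

The transformation

$$f\mapsto\frac{f-\frac\mu2\|\cdot\|^2}{L-\mu} \tag{3}$$

maps $\mathcal F_{\mu,L}(\Omega)$ bijectively onto $\mathcal F_{0,1}(\Omega)$. We therefore consider $f\in\mathcal F_{0,1}(\Omega)$. With a point $x\in\Omega$, associate

$$g=\nabla f(x),\qquad y=x-g,\qquad \varphi=f(x)-\tfrac12\|g\|^2.$$

Primes and indices refer to the same quantities at other points. Define

$$Q(x,x')=f(x)-f(x')-\langle g',x-x'\rangle-\tfrac12\|g-g'\|^2=\varphi-\varphi'-\langle g',y-y'\rangle. \tag{4}$$

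The *interpolation inequality* is $Q(x,x')\ge0$.

We begin with two facts that hold on any such $\Omega$. By (1), for every $u\in\Omega$,

$$f(x')+\langle g',u-x'\rangle\le f(u)\le f(x)+\langle g,u-x\rangle+\tfrac12\|u-x\|^2.$$

Completing the square gives $Q(x,x')\ge-\frac12\|u-y-g'\|^2$. Thus,

$$Q(x,x')\ge-\tfrac12\operatorname{dist}^2(y+g',\Omega). \tag{5}$$

In particular, the interpolation inequality always holds when $\Omega=\mathbb R^n$.

The second fact is the local Baillon–Haddad inequality (see [14]):

$$\|g'-g\|^2\le\langle g'-g,x'-x\rangle,\qquad x,x'\in\Omega. \tag{6}$$

To prove it, note that (6) is equivalent both to $Q(x,x')+Q(x',x)\ge0$ and to

$$\|(x-2g)-(x'-2g')\|\le\|x-x'\|.$$

By uniform continuity of the gradient, a segment in the interior of $\Omega$ can be divided into pieces so short that the right-hand side of (5) vanishes for the endpoints of each piece, taken in either order. The last inequality then holds on each piece, and the triangle inequality gives it for the whole segment. Boundary points are handled by continuity.

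Let $D(x,x')$ be the closed ball with diameter $[x,x']$, that is,

$$D(x,x')=\{w:\ \langle w-x,w-x'\rangle\le0\}.$$

Inequality (6) says precisely that $y+g'\in D(x,x')$.

Suppose that a nonempty set $E\subseteq\Omega$ satisfies $D(x,x')\subseteq\Omega$ for all $x,x'\in E$. Then $Q\ge0$ on $E\times E$ by (5). A standard construction (cf. [10]) now extends $f$ from $E$. Set

$$P(v)=\sup_{x'\in E}\{\varphi'+\langle g',v-y'\rangle\},\qquad \bar f(u)=\min_v\{P(v)+\tfrac12\|u-v\|^2\}.$$

For $x\in E$, formula (4) shows that $P(y)=\varphi$ and $g\in\partial P(y)$. In particular, $P$ is proper, closed, and convex, so its Moreau envelope $\bar f$ belongs to $\mathcal F_{0,1}(\mathbb R^n)$. For $u=x=y+g$, the minimum is attained at $v=y$. Hence $\bar f(x)=f(x)$ and $\nabla\bar f(x)=g$.

Next, we show that the condition on $E$ is necessary. We use the Huber function

$$\eta(t)=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le1,\\ t-1/2,&t\ge1.\end{cases}$$

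Let $x,x'\in\Omega$ and $D(x,x')\not\subseteq\Omega$. Since $\Omega$ is closed, there is a point $w\notin\Omega$ with $\langle x-w,x'-w\rangle<0$. Put

$$e_1=\frac{x-w}{\|x-w\|},\qquad \Omega_+=\{u\in\Omega:\ \langle e_1,u-w\rangle\ge0\}.$$

The closed convex set $\Omega_+$ contains $x$. It does not meet the segment $[w,x']$, because $w\notin\Omega$ and $\langle e_1,u-w\rangle<0$ at all other points $u$ of that segment. By strict separation, there are a unit vector $e_2$ and numbers $c$ and $b>0$ such that

$$\langle e_2,u\rangle\le c\ \text{ on }[w,x'],\qquad \langle e_2,u\rangle\ge c+b\ \text{ on }\Omega_+.$$

Consider the convex, continuously differentiable, piecewise quadratic function

$$f(u)=\frac12\max\{0,\langle e_1,u-w\rangle\}^2+b^2\eta\!\left(\frac{\langle e_2,u\rangle-c}{b}\right).$$

The first term has Hessian $e_1e_1^{\mathrm T}$ in the half-space $\langle e_1,u-w\rangle>0$. The second has Hessian $e_2e_2^{\mathrm T}$ in the strip $c<\langle e_2,u\rangle<c+b$. On their other pieces, the terms are affine. The half-space and the strip have no common point in $\Omega$, so integration along segments gives $f\in\mathcal F_{0,1}(\Omega)$.

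For this function, $f(x')=0$, $g'=0$, and

$$g=x-w+be_2,\qquad f(x)=\tfrac12\|x-w\|^2+b(\langle e_2,x\rangle-c)-\tfrac12b^2.$$

Therefore,

$$Q(x,x')=b(\langle e_2,w\rangle-c)-b^2<0,$$

and no function in $\mathcal F_{0,1}(\mathbb R^n)$ has these values and gradients at $x$ and $x'$.

Finally, the largest norm of a point of $D(x,x')$ is

$$\tfrac12\|x+x'\|+\tfrac12\|x-x'\|\le\sqrt{\|x\|^2+\|x'\|^2},$$

with equality for orthogonal $x$ and $x'$. In view of (3), we have proved the following criterion.

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^n$ be closed and convex with nonempty interior, let $\varnothing\ne E\subseteq\Omega$, and let $0\le\mu<L$. The following conditions are equivalent:*

(i) *every $f\in\mathcal F_{\mu,L}(\Omega)$ has the same values and gradients on $E$ as some function in $\mathcal F_{\mu,L}(\mathbb R^n)$;*

(ii) *$D(x,x')\subseteq\Omega$ for all $x,x'\in E$.*

*In particular, for $n\ge2$, $E=B_R(x_*)$, and $\Omega=B_\rho(x_*)$ with $\rho\ge R$, condition* (i) *holds if and only if $\rho\ge\sqrt2R$.*

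**Remark 1.** The sufficiency of (ii) is a short consequence of known facts. The ball $D(x,x')$ also occurs in Le Gruyer's theory of minimal $C^{1,1}$ extensions [15]. Particular examples of failure appear in [11] and, without convexity, in [16]; the idea of using a piecewise quadratic example comes from [11]. What Theorem 1 adds is necessity for every $\Omega$ and $E$, and hence the sharp radius.

**Remark 2.** Suppose that a deterministic first-order method keeps its queries and output in $B_R(x_*)$ on globally smooth problems. By Theorem 1, its guarantees in terms of values and gradients at these points and distances to $x_*$ carry over to functions that are smooth on $B_{\sqrt2R}(x_*)$.

Theorem 1 leaves open the possibility that, under (2), the interpolation inequality holds at the points that a method actually visits, perhaps with a larger $L$. We now exclude this possibility.

Fix $h>0$, $K\ge1$, and an integer $J>6K$. In the plane, set

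$$m_j=(2^{-j},1),\qquad \psi(u)=\frac12\sum_{j=1}^J\eta(\langle m_j,u\rangle-1).$$

If $u_2\le0$ and $i>j$, then $\langle m_i,u\rangle\le2^{j-i}\langle m_j,u\rangle$. Consequently, the strips $1<\langle m_j,u\rangle<2$ are pairwise disjoint in the half-plane $u_2\le0$. Since $\|m_j\|^2\le5/4$, the gradient of $\psi$ is $5/8$-Lipschitz in this half-plane.

Let

$$x^0=(0,0),\qquad x^1=(3\cdot2^J,-1),\qquad x_*=(0,-R),$$

$$f(u)=\psi(u)+\frac{\langle x^1,u-x_*\rangle^2}{2hR}+\frac{u_1^2}{2R}.$$

This function is strongly convex and nonnegative, and $f(x_*)=0$. Since $\langle x^1,x^0-x_*\rangle=-R$, we have $\nabla f(x^0)=-x^1/h$, that is, $x^1=x^0-h\nabla f(x^0)$.

The ball $B_R(x_*)$ lies in the half-plane $u_2\le0$, and the Hessian of $f-\psi$ is $O(1/R)$ for fixed $J$ and $h$. For large $R$, it follows that $f\in\mathcal F_{0,1}(B_R(x_*))$; moreover, $x^1\in B_R(x_*)$. As $\langle m_j,x^1\rangle\ge2$ for all $j$, we obtain

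$$f(x^0)-f(x^1)-\langle g^1,x^0-x^1\rangle=\frac{3J}4+O(1/R),\qquad \|g^1-g^0\|\ge\frac J2-O(1/R).$$

For a function in $\mathcal F_{0,K}(\mathbb R^2)$, the first quantity is at least $\|g^1-g^0\|^2/(2K)$, by (5) applied to that function divided by $K$. Since $3J/4<J^2/(8K)$, this inequality fails for large $R$. This proves the next theorem.

**Theorem 2.** *For any $h>0$ and $K\ge1$, there are a strongly convex function $f$ on $\mathbb R^2$ and a point $x^0$ satisfying* (2) *with $\mu=0$ and $L=1$ that have the following properties. The point $x^1=x^0-h\nabla f(x^0)$ lies in $B_R(x_*)$, but no convex function with a globally $K$-Lipschitz gradient has the same values and gradients as $f$ at $x^0$ and $x^1$.*

**Remark 3.** In this example, $Q(x^0,x^1)<0$, whereas the usual proof for the OGM uses $Q(x^k,x^{k+1})\ge0$ for all $k$. For $h=1$, the example violates the sharp descent inequality

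$$f(x^0)-f(x^1)\ge\tfrac12\|g^0\|^2+\tfrac12\|g^1\|^2.$$

Thus, an exact global estimate can become false under (2) even for a method that stays in the ball.

## 3. EXACT CONVERGENCE RATE UNDER LOCAL SMOOTHNESS

Let (2) hold with $\mu=0$. After translation and scaling, we may assume that $x_*=0$, $f_*=0$, and $R=L=1$. Write $B=B_1(0)$.

For $x\in B$, inequality (6) with $x'=0$ gives $\langle g,y\rangle\ge0$. Since $x=y+g$, both $y$ and $g$ lie in $B$. Applying (5) to the pairs $(x,0)$ and $(0,x)$, we find that

$$\varphi=Q(x,0)\ge0,\qquad d:=Q(0,x)=\langle g,y\rangle-\varphi\ge0. \tag{7}$$

In this notation,

$$\|x\|^2=\|y\|^2+\|g\|^2+2\varphi+2d. \tag{8}$$

For a second point $x'\in B$, put

$$s=\langle g',y\rangle-\varphi.$$

By (4), $Q(x,x')=d'-s$, so the interpolation inequality reads $d'\ge s$. We will see that the convergence analysis needs only $d'\ge ts$, where $t<1$ is the weight of $y$ in the next iterate.

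**An estimate for one step.** Suppose that $x\in B$, a number $\theta\ge1$, and vectors $z,p$ satisfy

$$\begin{gathered}z=y+(\theta-1)p-\theta g,\qquad (\theta-1)\|p\|^2\le1-\|x\|^2+2d,\\ \|z\|\le1,\qquad \|g\|\le1/\theta.\end{gathered} \tag{9}$$

Let the next point be

$$x'=ty+\gamma z,\qquad t,\gamma>0,\qquad t+\gamma\le1,\qquad t/2\le\theta^2\gamma^2\le t. \tag{10}$$

Clearly, $x'\in B$. We claim that (9) and (10) imply

$$d'\ge ts. \tag{11}$$

For $s\le0$, this follows from (7), so assume that $s>0$. Put $r=\theta\gamma$, $\nu=1-t-\gamma$, and $\Delta=g'-g$. By (10),

$$0<r<1,\qquad \gamma\le1-r^2,\qquad 0\le\nu\le1-r^2.$$

Furthermore,

$$x'-x=-\nu y+\gamma(\theta-1)p-(1+r)g,\qquad \langle\Delta,y\rangle=s-d\ge-d.$$

Substituting these relations into (6) yields

$$\|\Delta\|^2+(1+r)\langle\Delta,g\rangle\le\nu d+\gamma(\theta-1)\langle\Delta,p\rangle.$$

Therefore,

$$\begin{aligned}\|g'\|^2-\|g\|^2&=\|\Delta\|^2+2\langle\Delta,g\rangle\\ &\le\frac{2\nu d+2\gamma(\theta-1)\langle\Delta,p\rangle-(1-r)\|\Delta\|^2}{1+r}\\ &\le2(1-r)d+\frac{\gamma^2(\theta-1)^2}{1-r^2}\|p\|^2.\end{aligned}$$

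Here, $\gamma^2(\theta-1)/(1-r^2)\le\gamma(\theta-1)\le r$. Using (9), we conclude that

$$\|g'\|^2-\|g\|^2\le2(1-r)d+r(1-\|x\|^2+2d)\le1-\|x\|^2+2d.$$

By (8), this is equivalent to

$$\|g'\|^2+\|y\|^2+2\varphi\le1. \tag{12}$$

Since $\langle g',y\rangle=\varphi+s$, it follows that $\|y+g'\|^2\le1+2s$. The point $y+g'$ may lie outside $B$, but its distance from $B$ is at most $s$. Hence (5) gives

$$d'\ge s-s^2/2.$$

To obtain (11), it remains to check that $s\le2(1-t)$.

By (12), $s\le\langle g',y\rangle\le1/2$, which settles the case $t\le3/4$. If $t>3/4$, then $r^2>3/8$ by (10), and therefore

$$\|g\|\le\frac1\theta=\frac\gamma r\le\sqrt{8/3}\,(1-t).$$

Set

$$\bar z=\frac{\gamma z}{1-t}\in B,\qquad m=x'-y=(1-t)(\bar z-y).$$

Since $x'-x=m-g$, inequality (6) can be written as

$$\left\|g'-\frac{g+m}2\right\|\le\frac{\|m-g\|}2.$$

We now use $\|y\|\le1$ and the inequality $\langle a,b\rangle+\|a\|\|b\|\le\frac12\|a+b\|^2$, valid for any two vectors, to get

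$$\begin{aligned}s\le\langle g',y\rangle&\le\|g\|+\frac{1-t}2\bigl(\langle\bar z-y,y\rangle+\|\bar z-y\|\|y\|\bigr)\\ &\le\left(\sqrt{8/3}+\frac14\right)(1-t)<2(1-t).\end{aligned}$$

This completes the proof of (11).

**A family of recurrences.** Take any positive sequence with

$$\theta_0=1,\qquad \theta_{k+1}^2-\theta_{k+1}\ge\theta_k^2. \tag{13}$$

Starting from $z^0=x^0\in B$, define

$$y^k=x^k-g^k,\qquad z^{k+1}=z^k-2\theta_kg^k,\qquad x^{k+1}=\frac{\theta_k^2}{\theta_{k+1}^2}y^k+\frac1{\theta_{k+1}}z^{k+1}. \tag{14}$$

We prove by induction that, for each $k\ge0$, the point $x^k$ lies in $B$, conditions (9) hold for $(x,\theta,z)=(x^k,\theta_k,z^{k+1})$ with some $p$, and

$$U_k:=4\theta_k^2\varphi_k+\|z^{k+1}\|^2\le1. \tag{15}$$

The quantity $U_k$ is the potential known from the globally smooth case [6, 17, 18].

For $k=0$, we have $z^1=y^0-g^0$, so (7) gives $U_0=\|x^0\|^2-4d_0\le1$. Conditions (9) hold with $p=0$.

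Assume the assertion for $k$. Write $(x,\theta,z)=(x^k,\theta_k,z^{k+1})$, use primes for the next step, and put

$$t=\theta^2/\theta'^2,\qquad \gamma=1/\theta'.$$

By (13), conditions (10) are satisfied. Thus, $x'\in B$ and (11) holds. Since $\gamma z=x'-ty$,

$$\|z'\|^2=\|z\|^2-4\theta'^2\langle g',y'-ty\rangle=\|z\|^2-4\theta'^2\bigl(\varphi'+d'-t(\varphi+s)\bigr).$$

Consequently,

$$U_{k+1}=U_k-4\theta'^2(d'-ts)\le1.$$

In particular, $\|z'\|\le1$ and $\|g'\|=\|z-z'\|/(2\theta')\le1/\theta'$.

To verify the first line of (9), set

$$\bar y=\frac{ty}{1-\gamma}\in B,\qquad p'=y'-\bar y.$$

Then $x'=(1-\gamma)\bar y+\gamma z$, so $z-\bar y=\theta'(p'+g')$. This gives the required representation

$$z'=z-2\theta'g'=y'+(\theta'-1)p'-\theta'g'.$$

By (15) and the identity $\gamma\theta^2=\theta't$,

$$\begin{aligned}1-\|x'\|^2&=(1-\gamma)(1-\|\bar y\|^2)+\gamma(1-\|z\|^2)+\gamma(1-\gamma)\|z-\bar y\|^2\\ &\ge4\theta't\varphi+(\theta'-1)\|p'+g'\|^2.\end{aligned}$$

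On the other hand, (7) and (11) imply

$$(\theta'-1)\langle g',p'\rangle=(\theta'-1)(\varphi'+d')-\theta't(\varphi+s)\ge-d'-\theta't\varphi.$$

Combining the last two estimates, we obtain

$$1-\|x'\|^2+2d'\ge2\theta't\varphi+(\theta'-1)\bigl(\|p'\|^2+\|g'\|^2\bigr)\ge(\theta'-1)\|p'\|^2.$$

The induction is complete.

**The optimized gradient method.** For $N\ge1$, let

$$\theta_0=1,\qquad \theta_{k+1}=\frac{1+\sqrt{1+4\theta_k^2}}2,\qquad \vartheta_N=\frac{1+\sqrt{1+8\theta_{N-1}^2}}2.$$

In the original variables, the method of [4] has the following form.

**OGM** ($z^0=x^0$; $k=0,\dots,N-1$)

1. $y^k=x^k-\frac1L\nabla f(x^k)$;
2. $z^{k+1}=z^k-\frac{2\theta_k}L\nabla f(x^k)$;
3. $x^{k+1}=(1-\gamma_k)y^k+\gamma_kz^{k+1}$, where $\gamma_k=1/\theta_{k+1}$ for $k<N-1$ and $\gamma_{N-1}=1/\vartheta_N$.

After normalization, this is (14) with equality in (13), except for the formula for $x^N$. At that last step,

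$$\gamma=\frac1{\vartheta_N},\qquad t=1-\gamma=\frac{2\theta_{N-1}^2}{\vartheta_N^2}.$$

Thus, $\theta_{N-1}^2\gamma^2=t/2$, and (10) holds again. Applying (11) to $x=x^{N-1}$ and $x'=x^N$, we find that

$$\begin{aligned}2\vartheta_N^2f(x')+\|z^N-\vartheta_Ng'\|^2&=\|z^N\|^2+2\vartheta_N^2\left(f(x')-\langle g',x'-ty\rangle+\tfrac12\|g'\|^2\right)\\ &=U_{N-1}-2\vartheta_N^2(d'-ts)\le1.\end{aligned}$$

Hence $f(x^N)\le1/(2\vartheta_N^2)$.

The matching lower bound is due to Drori [5]. It implies the following. For $n\ge2N+1$ and any deterministic method making at most $N$ evaluations of $(f,\nabla f)$, there is a function $f\in\mathcal F_{0,L}(\mathbb R^n)$ with a minimizer $x_*\ne x^0$ on which the error of the output is at least $L\|x^0-x_*\|^2/(2\vartheta_N^2)$. Such a function satisfies (2). We arrive at the principal result.

**Theorem 3.** *Suppose that* (2) *holds with $\mu=0$. Then all points generated by the OGM lie in $B_R(x_*)$, and*

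$$f(x^N)-f_*\le\frac{LR^2}{2\vartheta_N^2}. \tag{16}$$

*For every $N\ge1$ and $n\ge2N+1$, no deterministic method making at most $N$ first-order oracle calls guarantees a smaller coefficient of $LR^2$ on this class.*

**Remark 4.** The increments $\theta_{k+1}-\theta_k$ exceed $1/2$ and tend to $1/2$. Since $2\vartheta_N^2=4\theta_{N-1}^2+2\vartheta_N$, we have

$$2\vartheta_N^2>(N+1)^2,\qquad 2\vartheta_N^2/N^2\to1.$$

Thus, the estimate of [1, Theorem 1] can be improved by a factor of two under its own hypothesis, and this factor is asymptotically the best possible. The iterates remain in the same ball, and the method does not use $R$. We do not assert an analogue of the primal-dual inequality (9) of [1].

## 4. APPLICATION TO STRONGLY CONVEX FUNCTIONS AND PROBLEMS WITH AFFINE CONSTRAINTS

Now let (2) hold with $0<\mu<L$, and put $q=\mu/L$. The inequality in (13) allows us to treat this case by a change of variables. Starting from $\alpha_0=0$, define

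$$a_k=\sqrt{1+\alpha_k},\qquad c_k=\sqrt{1+q\alpha_k},\qquad \alpha_{k+1}=\frac{(a_k+c_k)^2}{(1-q)^2},$$

$$\beta_k=\frac{a_k-c_k}{a_k+c_k},\qquad \delta_k=\frac{a_k+c_k}{c_k+qa_k}.$$

The method of [6] can be written as follows.

**ITEM** ($u^0=v^0=x^0$; $k=0,\dots,N-1$)

1. $x^k=\beta_ku^k+(1-\beta_k)v^k$;
2. $u^{k+1}=x^k-\frac1L\nabla f(x^k)$;
3. $v^{k+1}=v^k+\delta_k\left(q(x^k-v^k)-\frac1L\nabla f(x^k)\right)$.

Normalize again so that $x_*=0$, $f_*=0$, and $R=L=1$. Let $\tilde f\in\mathcal F_{0,1}(B)$ be the image of $f$ under (3). Both $\tilde f$ and its gradient vanish at zero. Put

$$g^k=\nabla\tilde f(x^k),\qquad y^k=x^k-g^k,\qquad \theta_k=\frac{a_k+c_k}2,\qquad z^k=c_kv^k.$$

Then $\theta_0=1$ and $z^0=x^0$. Since $c_k^2-qa_k^2=1-q$, we have

$$(c_k+qa_k)^2-q(a_k+c_k)^2=(1-q)^2,$$

whence

$$c_{k+1}=\frac{c_k+qa_k}{1-q},\qquad 1-q\delta_k=\frac{c_k}{c_{k+1}},\qquad (1-q)\delta_k=\frac{2\theta_k}{c_{k+1}}.$$

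As $\nabla f(x^k)=qx^k+(1-q)g^k$, steps 2 and 3 become

$$u^{k+1}=(1-q)y^k,\qquad z^{k+1}=z^k-2\theta_kg^k.$$

Furthermore, $a_{k+1}^2-c_{k+1}^2=(1-q)\alpha_{k+1}$ and $(1-q)^2\alpha_{k+1}=4\theta_k^2$. Therefore,

$$(1-q)\beta_{k+1}=\frac{\theta_k^2}{\theta_{k+1}^2},\qquad 1-\beta_{k+1}=\frac{c_{k+1}}{\theta_{k+1}}.$$

This shows that ITEM is recurrence (14) for $\tilde f$. Condition (13) holds because

$$\frac{\theta_k^2}{\theta_{k+1}^2}+\frac1{\theta_{k+1}}\le\beta_{k+1}+(1-\beta_{k+1})=1.$$

By the induction in Section 3, the points $x^k$, $y^k$, and $z^k$ lie in $B$. Hence $u^k\in B$ and $\|v^k\|\le1/c_k$.

The matching lower bound is that of Drori and Taylor [7] (see also [6, 17]). For $n\ge2N+1$ and any deterministic method making at most $N$ first-order oracle calls, there is a function $f\in\mathcal F_{\mu,L}(\mathbb R^n)$ with minimizer $x_*\ne x^0$ for which the squared distance from the output to $x_*$ is at least $\|x^0-x_*\|^2/(1+q\alpha_N)$. We have thus proved the following.

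**Theorem 4.** *Suppose that* (2) *holds with $0<\mu<L$. Then all points generated by ITEM lie in $B_R(x_*)$, and*

$$\|v^N-x_*\|^2\le\frac{R^2}{1+q\alpha_N}. \tag{17}$$

*For every $N\ge1$ and $n\ge2N+1$, no deterministic method making at most $N$ first-order oracle calls guarantees a smaller coefficient of $R^2$ on this class.*

**Remark 5.** As in [1, Section 3], consider the minimization of a convex function $G$ over $\{x\in X:\ Ax=b\}$ by means of the dual function

$$F(\lambda)=\max_{x\in X}\{\langle\lambda,b-Ax\rangle-G(x)\}.$$

Assume that $\nabla F(\lambda)=b-Ax(\lambda)$, where $x(\lambda)$ is the maximizer, and that $F$ satisfies (2) with $\mu>0$, starting point zero, and $R=\|\lambda_*\|$. Apply ITEM to $F$. By (17) and by (6) for $F/L$,

$$\|v^N\|\le2R,\qquad \|Ax(v^N)-b\|\le LR/c_N.$$

Since $\sqrt{\alpha_1}=2/(1-q)$ and $\sqrt{\alpha_{k+1}}\ge\sqrt{\alpha_k}/(1-\sqrt q)$, we have $c_N\ge\sqrt q\,(1-\sqrt q)^{-N}$. The stopping criterion (15) of [1], namely,

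$$\|v^N\|\,\|Ax(v^N)-b\|\le\varepsilon,\qquad \|Ax(v^N)-b\|\le\tilde\varepsilon,$$

is therefore met as soon as

$$N\ge\sqrt{\frac L\mu}\,\ln\left(\sqrt{\frac L\mu}\,\max\left\{\frac{2LR^2}\varepsilon,\frac{LR}{\tilde\varepsilon}\right\}\right).$$

The coefficient of $\sqrt{L/\mu}\,\ln(1/\varepsilon)$ is $1$, compared with $2\sqrt8/\ln2\approx8.2$ in [1, Theorem 3]. With global constants $L$ and $\mu$, this gain already follows from [6]. Theorem 4 shows that both constants need only be valid on $B_R(\lambda_*)$.
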